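# ENTROPY ESTIMATION IN ARBITRARY MAXIMUM ENTROPY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately entropy can be estimated from $n$ samples with an $m$-term maximum entropy model when nothing is assumed about the features, the coefficients or the support. The usual estimator can equal $-\infty$. We repair it by ignoring the $O(m)$ observations that each candidate density fits best. If the density belongs to the model and its logarithm has a bounded central moment of order $q\ge2$, the error is $O(n^{-1/2}+(m/n)^{1-1/q})$. We prove that no estimator does better in general, even by a logarithmic factor. The analysis rests on a finite-sample form of Wilks' theorem that holds in every exponential family. It also shows that every $m$-dimensional exponential family can be learned at squared Hellinger rate $m/n$, with an absolute constant.

**Index Terms**— Maximum entropy, entropy estimation, unbounded support, likelihood ratio, minimax rate

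## 1. INTRODUCTION

Behmardi, Raich and Hero [1] estimate entropy without local density estimation, by fitting $\log p$ with $m$ terms from a dictionary. They state an error of order $\sqrt{\log n/n}$ when the features, the coefficients and $\log p$ are bounded. They leave open the choice of dictionary and the case of unbounded support.

Other work on such estimators also requires regularity. Variational estimators are analyzed under bounds on the features or the potentials [2, 3], or under tail and spectral norm conditions [4]. Higher-order bias correction allows $m$ to be nearly as large as $n$, provided that the functional is smooth in the parameter, with controlled derivatives [5, 6, 7]. Local estimators require a smooth density [8, 9]. The main example understood without regularity is the histogram with $m$ cells. There the plug-in bias $m/n$ can be reduced to $m/(n\log m)$ [10, 11, 12].

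Our main result is the minimax rate for arbitrary features, up to absolute constants. Not knowing $m$ coefficients costs as much as losing $O(m)$ extreme values from the list $-\log p(X_1),\dots,-\log p(X_n)$. A convex program attains this rate. The matching lower bound shows that neither bias correction nor the logarithmic gain for histograms extends to all maximum entropy models.

The main tool is a bound on the likelihood ratio. Earlier finite-sample Wilks inequalities assume bounded losses or local regularity [13, 14]. The closest work without such assumptions is $\rho$-estimation [15, 16], which learns any exponential family at squared Hellinger rate $(m/n)\log(n/m)$. Our argument removes this logarithm. It combines the random sampling method of Clarkson and Shor [17], a leverage score bound from [18], and offset symmetrization [19]. Deleting the largest likelihood terms was used in [20] to select roots in normal mixtures.

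## 2. PROBLEM FORMULATION

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $p$ with respect to a $\sigma$-finite measure $\nu$. Write $Pf=Ef(X_1)$ and $f(\mathbf X)=(f(X_1),\dots,f(X_n))$. The variables $I_i=-\log p(X_i)$ are not observed. We wish to estimate their mean $H(p)$, which is assumed finite.

The difficulty of the problem is described by $\sigma_p^2=\operatorname{Var}I_1$ and by

$$
\omega_p(\epsilon)=\inf_{a\ge0}\big\{a\epsilon+E(|I_1-H(p)|-a)_+\big\}. \tag{1}
$$

This is the contribution to $E|I_1-H(p)|$ of its most extreme fraction $\epsilon$ of outcomes, a form of the resilience modulus of robust statistics [21]. For $b\ge1$ we have $\omega_p(b\epsilon)\le b\,\omega_p(\epsilon)$. Taking $a=\|I_1-H(p)\|_q\,\epsilon^{-1/q}$ gives

$$
\omega_p(\epsilon)\le2\|I_1-H(p)\|_q\,\epsilon^{1-1/q},\qquad 2\le q\le\infty. \tag{2}
$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

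## 3. SOLUTION FRAMEWORK

### 3.1. Maximum entropy and the likelihood ratio

Let $\phi_1,\dots,\phi_N$ be any real measurable functions, with $N\ge m\ge1$. Put

$$
p_\lambda=e^{\lambda\cdot\phi-Z(\lambda)},\qquad Z(\lambda)=\log\int e^{\lambda\cdot\phi}\,d\nu .
$$

Let $\Lambda$, assumed nonempty, be the set of vectors with at most $m$ nonzero entries and finite $Z$. When $N=m$ the features are fixed. The approximation error is $\Delta=\inf_{\lambda\in\Lambda}\mathrm{KL}(p\|p_\lambda)$.

Without a bound on the coefficients, the brute-force estimator of [1] equals

$$
\frac1n\sum_iI_i-\frac1n\sup_{\lambda\in\Lambda}\sum_i\log\frac{p_\lambda(X_i)}{p(X_i)}.
$$

In a fixed regular model with $N=m$ that contains $p$, Wilks' theorem says that the supremum is asymptotically distributed as $\chi^2_m/2$. In general it can be infinite with high probability (Section 4.5). Our first result shows that only $O(m)$ observations can be responsible.

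For $v\in\mathbb R^n$, let $S_k(v)$ be the sum of the entries of $v$ after the $k$ largest are deleted:

$$
S_k(v)=\min_{|J|=n-k}\sum_{i\in J}v_i .
$$

**Theorem 3.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $P$ be any law and $V$ any linear space of real measurable functions of dimension at most $d$, where $d\ge1$. Let $\xi\ge0$ and $C_0(d+\xi)\le k<n$. With probability at least $1-e^{-\xi}$,*

$$
S_k(f(\mathbf X))\le k\quad\text{for every } f\in V\text{ with }Pe^f\le1. \tag{3}
$$

The inequality behind this theorem also controls density estimation. Let $\psi(t)=\max(-2,\min(t,2))$. Following the construction of $\rho$-estimators [15], put

$$
T(\lambda,\lambda')=\sum_i\psi\Big(\log\frac{p_{\lambda'}(X_i)}{p_\lambda(X_i)}\Big),
$$

and let $\hat\lambda$ minimize $\sup_{\lambda'}T(\lambda,\lambda')$ to within $1$.

**Corollary 3.2** *Let $N=m$ and let $p$ belong to the model. With probability at least $1-e^{-\xi}$,*

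$$
\int\big(\sqrt p-\sqrt{p_{\hat\lambda}}\big)^2d\nu\le C\,\frac{m+\xi}{n}.
$$

### 3.2. Proposed estimators

#### 3.2.1. Trimmed $m$-term entropy estimator

We propose

$$
\hat H=\inf_{\lambda\in\Lambda}\Big\{Z(\lambda)-\frac{S_k(\lambda\cdot\phi(\mathbf X))}{n-k}\Big\}
=\inf_{\lambda\in\Lambda}\frac{-S_k(\log p_\lambda(\mathbf X))}{n-k}. \tag{4}
$$

Since $S_k$ is concave, this is a convex program for each choice of $m$ features. Let $L_k$ and $U_k$ be the averages of the $n-k$ smallest and the $n-k$ largest of $I_1,\dots,I_n$, respectively.

**Theorem 3.3** *Let $\kappa=m+2+\log\binom Nm$, let $0<\delta<1$, and suppose that $C_0(\kappa+\log(2/\delta))\le k\le n/2$. For every density $p$, with probability at least $1-\delta$,*

$$
L_k-\frac{2k}n\ \le\ \hat H\ \le\ U_k+\frac{4k}n+\frac{8\Delta}{\delta}. \tag{5}
$$

Thus $\hat H$ lies, up to the stated errors, between two trimmed means of the unobserved $I_i$. Only the size and the approximation error of the dictionary enter (5).

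**Corollary 3.4** *Under the same conditions, with probability at least $1-3\delta$,*

$$
|\hat H-H(p)|\le\frac{2\sigma_p}{\sqrt{n\delta}}+\frac{2\omega_p(k/n)+8\Delta}{\delta}+\frac{4k}n. \tag{6}
$$

*Now fix $p$ with $\sigma_p<\infty$, and let the dictionary, $m$ and $k$ vary with $n$. If $k-C_0\kappa\to\infty$ and $\omega_p(k/n)+k/n+\Delta=o(n^{-1/2})$, then $\sqrt n(\hat H-H(p))$ converges in law to $\mathcal N(0,\sigma_p^2)$.*

The limiting variance is the nonparametric efficiency bound [8].

Consider the approximation rate $\Delta=O(1/m)$ used in [1], and choose $m$ to balance (6). If the first $m$ features of a fixed list achieve this rate, the error is $O(n^{-1/2})$ when $I_1$ is bounded. It is $O(n^{-(q-1)/(2q-1)})$ when $I_1$ has a moment of order $q\ge2$. If the features are selected from polynomially many candidates and $I_1$ is bounded, the error is $O(\sqrt{\log n/n})$. None of these conclusions requires bounded features or coefficients.

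#### 3.2.2. Continuous dictionaries

A dictionary $\{\phi_\theta\}$ with a continuous parameter produces a nonlinear family $\mathcal G$ of densities. Its *pseudo-dimension* is the VC dimension of the sets $\{(x,t):t<g(x)\}$, $g\in\mathcal G$. This is finite for sigmoidal and ReLU dictionaries, and also for Gaussian mixtures with a fixed number of components and unrestricted variances [22, Ch. 8]. To avoid measurability questions we take $\mathcal G$ countable, for example by using rational parameters. Define $\Delta$ and the last expression in (4) with $g\in\mathcal G$ in place of $p_\lambda$.

**Theorem 3.5** *Let $\mathcal G$ have pseudo-dimension at most $D$, and put $d=\lceil D+\log(4/\delta)\rceil$. If $Cd\le k\le n/2$, then (5) holds with probability at least $1-\delta$ after $2k/n$ is replaced by $C(d/n)\log(n/d)$.*

Consequently (6) holds with this one additional term.

### 3.3. Optimality

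The *minimax error* of a class of densities is the infimum of those $\epsilon$ for which some estimator is within $\epsilon$ of $H(p)$ with probability at least $0.9$, for every $p$ in the class. Given $\nu$ and $m$ fixed features, consider

$$
\{p=p_\lambda:\ \sigma_p\le\sigma,\ \ \omega_p(m/n)\le\omega\}. \tag{7}
$$

Let $R$ be the supremum of its minimax error over all choices of $\nu$ and of the features.

**Theorem 3.6** *Let $m\ge3$, $n\ge Cm$ and $\sigma\ge1$.*

*(a) If $\sigma m/n\le\omega\le\sigma\sqrt{m/n}$, then*

$$
c\Big(\frac\sigma{\sqrt n}+\omega\Big)\le R\le C\Big(\frac\sigma{\sqrt n}+\omega\Big). \tag{8}
$$

*(b) Replace the constraints in (7) by $\|I_1-H(p)\|_q\le\sigma$, where $2\le q<\infty$. If $n/m$ exceeds a constant depending on $q$, then (8) holds with $\omega=\sigma(m/n)^{1-1/q}$.*

*(c) For $D\ge2$ and $n\ge CD$, there is a family of one-term maximum entropy densities, with pseudo-dimension at most $D$ and $|\log p|\le\log2$, whose minimax error is at least $c(D/n)\log(n/D)$.*

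Estimator (4) attains (8) without knowing $\sigma$, $\omega$ or $q$. By (b), the rate $n^{-1/2}$ is available for all features exactly when $m=O(n^{(q-2)/(2q-2)})$. The choice $m=\sqrt n$ in [1] is the limit of this threshold as $q\to\infty$. Part (c) shows that the logarithm in Theorem 3.5 cannot be removed.

## 4. PROOFS

The suprema in Sections 4.1–4.3 are measurable. Each involves a function that is continuous in finitely many real parameters, once deterministic terms such as $Z(\lambda)$ are counted among the parameters.

Let $\varepsilon_i$ be independent uniform signs. We use three standard facts.

- **(F1)** Let $W\subset\mathbb R^j$ be a subspace of dimension at most $d$, and let $u$ be monotone with $u(0)=0$ and $|u|\le4$. Then $E\sup_{v\in W}\sum_i\varepsilon_iu(v_i)\le C\sqrt{dj}$ [23, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7, Corollary 2.2.8].
- **(F2)** If $u$ is $2$-Lipschitz, $u(0)=0$ and $\mathcal A$ is bounded, then $E\sup_{v\in\mathcal A}\sum_i\varepsilon_iu(v_i)\le2E\sup_{v\in\mathcal A}\sum_i\varepsilon_iv_i$ [24, Theorem 11.6].
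- **(F3)** If $G=\sup_{a\in\mathcal A}\sum_i\varepsilon_ia_i$ and $\|a\|_2\le b$ on $\mathcal A$, then $\Pr(G>EG+Cb\sqrt t)\le e^{-t}$ [24, Theorem 5.3].

### 4.1. Clipped linear spaces

Put $u=\psi+\frac3{32}\psi^2$. This function is nondecreasing and $2$-Lipschitz, and $|u|\le2|\psi|$. For $v\in\mathbb R^n$, let $Q(v)=\sum_i\psi(v_i)^2$.

**Lemma 4.1** *Let $W\subset\mathbb R^n$ be a subspace of dimension at most $d$, where $d\ge1$. Then*

$$
M=\sup_{v\in W}\Big\{\sum_i\varepsilon_iu(v_i)-\frac{Q(v)}{32}\Big\}
$$

*satisfies $\Pr(M>C(d+t))\le e^{-t}$ for all $t\ge0$.*

*Proof.* Fix $s\ge d$ and let $W_s=\{v\in W:Q(v)\le s\}$. This set need not be convex or bounded. We construct a random ellipsoid that, for each of its points, is small and contains that point with probability at least $e^{-d}$.

*Step 1: leverage scores.* For $B\subset\{1,\dots,n\}$, put $\|v\|_B^2=\sum_{j\in B}v_j^2$ and

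$$
\ell_i(B)=\min\big(1,\ \sup\{v_i^2:v\in W,\ \|v\|_B\le1\}\big).
$$

Then

$$
\sum_{i\in B}\ell_i(B)\le d,\qquad \ell_i(B\cup\{i\})\ge\tfrac12\ell_i(B). \tag{9}
$$

The sum in (9) is the trace of the orthogonal projector onto the restriction of $W$ to $B$. The second inequality holds because $\|v\|_B\le1$ and $v_i^2\le1$ imply $\|v\|^2_{B\cup\{i\}}\le2$. Call $B$ *good* if $\sum_{i=1}^n\ell_i(B)\le20s$.

*Step 2: a random cover.* Put each index into $B$ independently with probability $\pi=d/(2s)\le1/2$. We claim that every $v\in W_s$ satisfies

$$
\Pr_B\big(B\text{ is good and }\|v\|_B^2\le2d\big)\ge e^{-d}. \tag{10}
$$

Let $O=\{i:|v_i|>2\}$. Then $|O|\le s/4$ and $\sum_{i\notin O}v_i^2\le s$. The event $B\cap O=\emptyset$ has probability at least $e^{-2\pi|O|}\ge e^{-d/4}$. Condition on it.

The indices outside $O$ are still sampled independently, so $E\|v\|_B^2\le\pi s=d/2$. By (9),

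$$
d\ge E\sum_{i\in B}\ell_i(B)=\pi\sum_{i\notin O}E\,\ell_i(B\cup\{i\})\ge\frac\pi2\sum_{i\notin O}E\,\ell_i(B).
$$

Hence $E\sum_{i=1}^n\ell_i(B)\le4s+|O|\le5s$. By Markov's inequality, each requirement in (10) fails with conditional probability at most $1/4$. Since $\frac12e^{-d/4}\ge e^{-d}$, the claim follows.

*Step 3: one ellipsoid.* Fix a good $B$ and let

$$
G_B=\sup\Big\{\sum_i\varepsilon_iu(v_i):v\in W_s,\ \|v\|_B^2\le2d\Big\}.
$$

At most $20s$ indices have $\ell_i(B)=1$. By (F1), they contribute at most $C\sqrt{ds}$ to $EG_B$.

For every other index, the functional $v\mapsto v_i$ has squared dual norm $\ell_i(B)$ with respect to the Euclidean seminorm $\|\cdot\|_B$. The sum of these functionals with random signs therefore has expected squared dual norm at most $20s$. By (F2) and the Cauchy–Schwarz inequality, these indices contribute at most $2\sqrt{2d}\sqrt{20s}$.

Thus $EG_B\le C\sqrt{ds}$. Also $\sum_iu(v_i)^2\le4s$ on $W_s$. By (F3), for $x=C\sqrt{s(d+t)}$,

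$$
\Pr_\varepsilon(G_B>x)\le e^{-d-t}.
$$

*Step 4: removing $B$.* Fix the signs. If some $v\in W_s$ has $\sum_i\varepsilon_iu(v_i)>x$, then (10) gives $\Pr_B(B\text{ is good},\ G_B>x)\ge e^{-d}$. Averaging over the signs and using Step 3, we obtain

$$
\Pr\Big(\sup_{v\in W_s}\sum_i\varepsilon_iu(v_i)>C\sqrt{s(d+t)}\Big)\le e^{-t}. \tag{11}
$$

Apply (11) for each $j\ge0$, with $s_j=2^jC'(d+t)$ and with $t+j+1$ in place of $t$. For a large absolute constant $C'$, the threshold is at most $s_j/64$. The failure probabilities sum to at most $e^{-t}$.

Outside these failures, a vector with $s_{j-1}<Q(v)\le s_j$ contributes at most $0$ to $M$. A vector with $Q(v)\le s_0$ contributes at most $s_0/64$. ∎

### 4.2. Proofs of Theorem 3.1 and Corollary 3.2

Let $\mathcal F=\{f\in V:Pe^f\le1\}$. For $f\in\mathcal F$, put

$$
A(f)=\sum_i\psi(f(X_i)),\qquad Q(f)=Q(f(\mathbf X)),\qquad h^2(f)=P(e^{f/2}-1)^2+1-Pe^f .
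$$

If $f=\log(g/p)$ for a density $g$, then $h^2(f)=\int(\sqrt g-\sqrt p)^2d\nu$.

**Lemma 4.2** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-e^{-\xi}$,*

$$
A(f)+\frac{Q(f)}{16}+\frac n4h^2(f)\le K:=C_1(d+\xi)\quad\text{for all }f\in\mathcal F. \tag{12}
$$

*Proof.* For every real $t$,

$$
\psi(t)+\tfrac18\psi(t)^2+\tfrac14(e^{t/2}-1)^2\le e^t-1. \tag{13}
$$

Indeed, for $t<-2$ the left side is at most $-5/4$. For $t\ge-2$ we have $\psi(t)\le t$ and $\psi(t)^2\le t^2$, while $\gamma(t)=e^t-1-t$ dominates both $t^2/4$ and $(e^{t/2}-1)^2$.

Let $A'$ and $Q'$ be computed from an independent sample $\mathbf X'$. By (13),

$$
\tfrac n4h^2(f)\le-E\big[A'(f)+Q'(f)/8\big].
$$

So the supremum $Y$ of the left side of (12) satisfies

$$
Y\le E_{\mathbf X'}\sup_{f\in V}\Big\{\sum_i\big[u(f(X_i))-u(f(X_i'))\big]-\frac{Q(f)+Q'(f)}{32}\Big\}.
$$

Exchanging $X_i$ and $X_i'$ at random inserts the signs $\varepsilon_i$ and preserves $Q+Q'$. The resulting supremum is at most the sum of two variables distributed as the $M$ of Lemma 4.1, with $W=\{f(\mathbf X):f\in V\}$. The Jensen and Cauchy–Schwarz inequalities give $Ee^{\theta Y}\le Ee^{2\theta M}$ for $\theta>0$.

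With $C$ the constant of Lemma 4.1, we have $Ee^{M/(2C)}\le2e^{d/2}$. Take $\theta=1/(4C)$ and apply Markov's inequality. ∎

We also need a deterministic observation. Let $b\ge0$, and let $\chi$ satisfy $\chi(t)\ge t$ for $t\le b$ and $\chi(t)\ge0$ for $t\ge0$. If at most $k$ entries of $v$ exceed $b$, then

$$
S_k(v)\le\max\Big(0,\sum_i\chi(v_i)\Big). \tag{14}
$$

If a deleted entry is negative, all retained entries are negative and (14) is clear. Otherwise $\chi(v_i)\ge0$ on the deleted entries and $\chi(v_i)\ge v_i$ on the retained ones.

*Proof of Theorem 3.1.* Take $C_0=4C_1$, so that $k\ge4K$, and assume (12).

If $Q(f)\le16K$, at most $4K$ entries of $f(\mathbf X)$ exceed $2$. Then (14), with $\chi=\psi$, gives $S_k(f(\mathbf X))\le K\le k$.

If $Q(f)>16K$, choose $\theta\in(0,1)$ with $Q(\theta f)=16K$. Jensen's inequality shows that $\theta f\in\mathcal F$, so $A(\theta f)\le0$ by (12). Now (14) gives $S_k(\theta f(\mathbf X))\le0$. Since $S_k$ is positively homogeneous, $S_k(f(\mathbf X))\le0$. ∎

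*Proof of Corollary 3.2.* Let $p=p_{\lambda^*}$ and $V=\operatorname{span}(1,\phi_1,\dots,\phi_m)$. By (12), every $\lambda$ satisfies

$$
T(\lambda^*,\lambda)\le K-\tfrac n4h^2(\log(p_\lambda/p)).
$$

The definition of $\hat\lambda$ therefore gives $T(\hat\lambda,\lambda^*)\le K+1$. Since $T$ is antisymmetric, $\frac n4h^2(\log(p_{\hat\lambda}/p))\le2K+1$. ∎

### 4.3. Proofs of Theorem 3.3 and Corollary 3.4

*Lower inequality in (5).* For each set of $m$ features, let $V$ be their span together with $1$ and $\log p$, on the set $\{p>0\}$. Every $f_\lambda=\log(p_\lambda/p)$ lies in one of these spaces and has $Pe^{f_\lambda}\le1$. By Theorem 3.1 and a union bound, with probability at least $1-\delta/2$ we have $S_k(f_\lambda(\mathbf X))\le k$ for all $\lambda\in\Lambda$.

Let $J$ attain the minimum in $S_k(f_\lambda(\mathbf X))$. Then

$$
S_k(\log p_\lambda(\mathbf X))\le\sum_{i\in J}\big(f_\lambda(X_i)-I_i\big)\le k-(n-k)L_k .
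$$

Divide by $n-k\ge n/2$ and use (4).

*Upper inequality in (5).* We may assume $\Delta<\infty$. Fix $\lambda$ with $\Delta':=\mathrm{KL}(p\|p_\lambda)\le\Delta+\delta/(4n)$, and put $v=f_\lambda(\mathbf X)$. Since $S_k$ is superadditive, $\hat H\le U_k-S_k(v)/(n-k)$.

The function $\gamma(t)=e^t-1-t$ is at least $(|t|-1)_+$. As $-S_k(v)$ is $-\sum_iv_i$ plus the sum of the $k$ largest entries,

$$
-S_k(v)\le k+1+\gamma\Big(\sum_iv_i\Big)+\sum_i\gamma(v_i).
$$

The $v_i$ are independent, with $Ee^{v_i}\le1$ and $Ev_i=-\Delta'$. So each of the last two terms is nonnegative and has mean at most $n\Delta'$. With probability at least $1-\delta/2$, we obtain $-S_k(v)\le k+2+4n\Delta/\delta$. This proves (5), because $k\ge2$. ∎

*Proof of Corollary 3.4.* Let $\bar I$ be the average of all the $I_i$. Let $\Gamma$ be the sum of the $k$ largest values of $|I_i-H(p)|$. For every $a\ge0$,

$$
\Gamma\le ka+\sum_i(|I_i-H(p)|-a)_+ ,
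$$

so $E\Gamma\le n\,\omega_p(k/n)$. Both $L_k-H(p)$ and $U_k-H(p)$ are within $\Gamma/(n-k)$ of $\frac n{n-k}(\bar I-H(p))$. The Markov and Chebyshev inequalities now give (6).

Under the asymptotic conditions, (5) eventually applies for every fixed $\delta$. Hence $\hat H-\bar I=o_P(n^{-1/2})$, and the central limit theorem applies to $\bar I$. ∎

### 4.4. Proof of Theorem 3.5

Put $\eta=d/n\le1/2$. Let $\mathcal R$ be a countable class of functions with values in $[0,\eta^{-2}]$, pseudo-dimension at most $d$, and $Pr\le1+\eta$ for all $r\in\mathcal R$. We claim that, with probability at least $1-e^{-d}$,

$$
\sum_i\log r(X_i)\le Cd\log(1/\eta)\quad\text{for all }r\in\mathcal R. \tag{15}
$$

We use a large second sample, as in [25]. Round each $r$ up to a multiple of $\eta$. The result $\bar r$ satisfies $\bar r\le2\eta^{-2}$ and $P\bar r\le1+2\eta$. Draw $\lceil2n\eta^{-3}\rceil$ further observations.

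Suppose that some $r$ has $\sum_{i\le n}\log r(X_i)>t$, and select the first such $r$. By Markov's inequality, the average of $\bar r$ over the new observations is at most $1+3\eta$ with probability at least $\eta/3$. In that case its average over the pooled sample is at most $1+4\eta$.

Condition on the unordered pooled sample. Its rounded values are determined by at most $8d\eta^{-7}$ comparisons of the form $r(x)>j\eta$. By Sauer's lemma, at most $(8e\eta^{-7})^d$ vectors of values occur.

The original observations are a sample without replacement from the pool. For each vector with average at most $1+4\eta$, Maclaurin's inequality bounds the expected product of its $n$ sampled entries by $(1+4\eta)^n\le e^{4d}$. Therefore

$$
\Pr\Big(\sup_r\sum_{i\le n}\log r(X_i)>t\Big)\le\frac3\eta\,(8e^5\eta^{-7})^d\,e^{-t},
$$

which proves (15).

Division by $p$ and monotone transformations do not increase pseudo-dimension. We may thus apply (15) to both

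$$
r=1+\eta^{-1}\mathbf 1\{g/p>\eta^{-2}\}\qquad\text{and}\qquad r=\min(g/p,\eta^{-2}),\qquad g\in\mathcal G.
$$

The total failure probability is at most $2e^{-d}\le\delta/2$. The first application shows that, for every $g$, at most $Cd\le k$ observations have $g/p>\eta^{-2}$. The second, combined with (14) for $\chi(t)=\min(t,2\log(1/\eta))$, gives

$$
S_k\big(\log(g/p)(\mathbf X)\big)\le Cd\log(n/d).
$$

Use this bound in place of (3) in Section 4.3. ∎

### 4.5. Proof of Theorem 3.6

The upper bounds follow from (2) and (6), with $\delta=1/30$, $\Delta=0$ and $k$ of order $m$.

For the lower bounds we construct two priors. Entropy is constant under each, and the two laws of the sample are within total variation distance $1/5$. The minimax error is then at least half the difference of the entropies. Otherwise an estimator would distinguish the priors with both error probabilities at most $0.1$.

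*The term $\omega$.* Let $\nu$ be Lebesgue measure on the union of the square $[-1,0)\times[0,1]$ and the strip $\mathcal S=[0,1]\times\mathbb R$. Write points as $(t,y)$ and put $r=\lfloor m/3\rfloor$. Use the $3r$ features

$$
\mathbf 1_{\mathcal S}\,y^2,\qquad \mathbf 1_{\mathcal S}\,yt^j\ \ (0\le j<r),\qquad \mathbf 1_{\mathcal S}\,t^j\ \ (0\le j\le2r-2),
$$

padded with zero features. For $0<w<1$, $\tau>0$ and every polynomial $a$ of degree less than $r$, the model contains the density

$$
p=1-w\ \text{ on the square},\qquad p(t,y)=\frac{w}{\sqrt{2\pi}\,\tau}\,e^{-(y-a(t))^2/(2\tau^2)}\ \text{ on }\mathcal S. \tag{16}
$$

Take $w=r/(10n)$, so that $m/(50n)\le w\le m/(30n)$. For $b\ge0$, choose $\tau$ so that $w/(\sqrt{2\pi}\tau)=(1-w)e^{-b}$. Then $I_1$ is distributed as $-\log(1-w)+\zeta(b+G^2/2)$, where $\zeta$ is Bernoulli$(w)$ and $G$ is an independent standard normal variable. Whatever $a$ is,

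$$
H(p)=-\log(1-w)+w(b+\tfrac12),\qquad \sigma_p^2\le w(b+1)^2,\qquad \omega_p(m/n)\le2w(b+1).
$$

Compare $b=0$ with $b=b_1:=\omega n/m\ge1$. Both choices satisfy (7), and their entropies differ by $wb_1\ge\omega/50$.

Under both priors, let the coefficients of $a$ be independent $\mathcal N(0,\beta^2)$. Reveal the observations in the square and the $t$-coordinates of those in the strip. These data have the same law under both priors and are independent of $a$.

The number $j$ of observations in the strip has mean $r/10$, so $j\le r$ with probability at least $0.9$. In that case their $y$-coordinates have law

$$
\mathcal N\big(0,\ \beta^2\mathsf V\mathsf V^{\top}+\tau^2\,\mathrm{Id}\big),
$$

where $\mathsf V$ is a $j\times r$ Vandermonde matrix, almost surely of rank $j$. As $\beta\to\infty$, the total variation distance between these laws for the two values of $\tau$ tends to zero. By dominated convergence, the distance between the full sample laws is below $1/5$ for large $\beta$.

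For (b), use $b_1=\sigma w^{-1/q}/4$, which is at least $q$ when $n/m$ is large. Since $\|G^2/2\|_q\le q$, both priors satisfy

$$
\|I_1-H(p)\|_q\le2w^{1/q}(b_1+q)\le\sigma .
$$

The entropies differ by $\sigma w^{1-1/q}/4$.

This model also shows why trimming is needed. If $k<j\le r$, interpolate the $j$ points by a polynomial and let $\tau\to0$ in (16). This gives $\hat H=-\infty$. For $w=r/(2n)$ and $k\le r/4$, that event has probability tending to one as $r\to\infty$. Thus the order $k\asymp m$ is necessary in (4).

*The term $\sigma/\sqrt n$.* Take two disjoint intervals of lengths $1$ and $e^{\sigma/2}$, with the indicator of the second as the only nonzero feature. Give the second interval mass $1/2$ or $1/2-1/(8\sqrt n)$. In both cases $|I_1-H(p)|\le\sigma$, so the constraints of (a) and (b) hold. The entropies differ by at least $\sigma/(16\sqrt n)$. Pinsker's inequality bounds the distance between the sample laws by $\sqrt2/8<1/5$.

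*Part (c).* Put $r=D-1$. Let $F$ be the least power of two with $F\log F\ge2n/r$. For large $n/D$, we have $F\ge64$ and $1/F\ge c(D/n)\log(n/D)$.

Let $\mathbb F$ be the field with $F$ elements, and let $\nu$ be the uniform probability on $\mathbb F^r\times\mathbb F$. The family consists of the density $1$ and the densities

$$
p_a(t,y)=\frac{1+\mathbf 1\{y=a\cdot t\}}{1+1/F},\qquad a\in\mathbb F^r .
$$

Among any $r+1$ points, one $t$-coordinate is a linear combination of the others. If one graph $\{y=a\cdot t\}$ contains all these points, no graph can omit only that point. So the graphs have VC dimension at most $r$. Adding the constant density gives pseudo-dimension at most $D$.

The indicators of distinct graphs are pairwise independent under $\nu$, and $\int p_a^2\,d\nu\le1+1/F$. For uniformly distributed $a$, the $\chi^2$ divergence of the sample law from $\nu^n$ is therefore at most

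$$
F^{-r}e^{n/F}\le F^{-r/2}\le1/8 .
$$

Hence the total variation distance is below $1/5$. The constant density has entropy $0$, whereas

$$
H(p_a)=\log(1+1/F)-\frac{2\log2}{F+1}\le-\frac1{5F}.
$$

This proves (c). ∎

## 5. CONCLUSION

After trimming $O(m)$ observations, maximum entropy estimation with $m$ fixed features needs no assumption on the features, the coefficients or the support. Its error is governed by the approximation error and the tails of $-\log p(X)$, and the estimation error is minimax up to absolute constants. Searching a continuous dictionary adds a term of order $(D/n)\log(n/D)$, which is also unavoidable.

Optimality here is in the worst case over features, and particular dictionaries can admit faster rates. We have not optimized the constants. The cost of evaluating $Z$ and of selecting the features remains a separate computational question.
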